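\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\detH}{\operatorname{det}_H}
\newcommand{\hY}{{\hat Y}}
\newcommand{\VP}{V_{\mathrm{PPI}}}
\newcommand{\VR}{V_{\mathrm{RG}}}
\newcommand{\VT}{V_{++}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Prediction-Powered Inference versus Confusion-Matrix Inversion\\ for Multi-Class LLM Judges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The verdicts of a large language model (LLM) judge can be debiased by inverting its confusion matrix, as in the Rogan--Gladen (RG) estimator, or by subtracting its average error, as in prediction-powered inference (PPI). With two labels and a judge better than chance, PPI is known to have the smaller asymptotic variance. We determine what remains of this ordering with $K$ labels. Our main result is that it holds for the \emph{volume} of confidence ellipsoids, for every $K$, every class distribution and every labeling budget. The only condition reduces to ``better than chance'' when $K=2$ and can always be met by renaming the judge's outputs. Individual means behave differently: RG can win by an arbitrary factor in all directions but one, however accurate the judge. Between these extremes we find sharp thresholds. PPI has the smaller total variance whenever every class has recall at least $1/2$, and no lower recall gives a bounded ratio. For pass rates and mean ratings we compute the exact worst-case variance ratio. It is finite precisely when the guaranteed recall exceeds $(\sqrt5-1)/2$ and $1-1/K$, respectively, and for $K\ge5$ optimal power tuning does not reduce it.
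\end{abstract}

\section{Introduction}
\label{sec:intro}

LLM judges often choose among more than two labels. Pairwise comparisons allow ties, rubrics use five-point scales, and error analyses sort responses into failure types. An evaluator typically holds many judge labels and a few human labels, and has two simple ways to combine them:
\begin{itemize}
\item estimate the judge's confusion matrix and \emph{invert} it, which is the RG estimator \citep{rogan1978,lipton2018,lee2025}; or
\item estimate the judge's average error and \emph{subtract} it, which is PPI \citep{angelopoulos2023}, possibly with a tuned weight as in \texttt{PPI++} \citep{ppipp}.
\end{itemize}
RG remains valid when the class frequencies differ between the two samples, and PPI does not. The case for PPI is its precision. For binary labels, \citet[Proposition~7]{chen2026} proved that its asymptotic variance is at most that of RG whenever sensitivity and specificity sum to more than one. Neither estimator is efficient in their model, so efficiency theory does not explain this ordering or say how far it extends. We ask: \emph{In what sense is subtraction still more precise than inversion when there are more than two labels?}

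That proposition is the closest earlier result, and we know of no multi-class counterpart. The mean squared error comparisons of \citet{kloos2021} and the more recent studies of RG and \texttt{PPI++} by \citet{fiedler2026} and \citet{shen2026} concern binary labels. For several classes, the efficient estimator goes back to \citet{tenenbein1972} and the precision of inversion to \citet{grassia1982}. \citet{czaplewski1992} compared these two by simulation, and \citet{beauxis2017} proposed the determinant of the confusion matrix as a predictor of which classifier gives the least variable correction. Work on recalibration \citep{ji2025,vanderlaan2026} improves on PPI by learning the regression of the human label on the prediction, but does not order PPI and RG.

In this paper we prove that:
(1) PPI has the smaller generalized variance for every $K$, with a quantitative bound that also strengthens the binary result;
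(2) PPI may nevertheless lose in $K-2$ of the $K-1$ directions;
(3) PPI has the smaller total variance when all recalls are at least $1/2$, and this threshold is sharp; and
(4) for win rates, pass rates and mean ratings, the largest possible loss of PPI or \texttt{PPI++} against RG has a closed form.
All proofs are in Appendix~\ref{app:proofs}.

\section{Review of Calibration Methods in the Multi-Class Setting}
\label{sec:setup}

\subsection{Problem setup}

The human label $Y$ and the judge label $\hY$ take values in $\{0,\dots,K-1\}$, where $K\ge2$. Write
\[
\theta_y=\Pr(Y=y),\qquad Q_{yz}=\Pr(\hY=z\mid Y=y),\qquad q_y=Q_{yy},\qquad p=Q^\top\theta .
\]
We call $q_y$ the \emph{recall} of class $y$. Throughout, all $\theta_y$ are positive and $Q$ is invertible, as RG requires. We observe $\hY$ on an i.i.d.\ \textbf{test set} of size $n$, and $(Y,\hY)$ on an independent i.i.d.\ \textbf{calibration set} of size $m$ from the same distribution. We let $n,m\to\infty$ with $n/m\to\gamma\in(0,\infty)$.

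A \emph{score} is a nonconstant vector $f\in\R^K$, and its mean is $f^\top\theta=\E[f_Y]$. Indicator vectors give win rates and pass rates, and $f_y=y$ gives the mean rating.

\subsection{Estimators and their variances}

Let $e_y$ be the $y$th coordinate vector, $\hat p$ the vector of judge-label frequencies in the test set, and $\hat Q$ the row-normalized calibration table. The two estimators of $\theta$ are
\[
\hat\theta_{\mathrm{RG}}=\hat Q^{-\top}\hat p,
\qquad
\hat\theta_{\mathrm{PPI}}=\hat p-\frac1m\sum_{j=1}^m\bigl(e_{\hY_j}-e_{Y_j}\bigr).
\]
The following limits are standard.

\begin{proposition}[Asymptotic covariances]
\label{prop:clt}
Let $S=\Cov(e_\hY)$ and $W=\E[\Cov(e_\hY\mid Y)]$. For each estimator, $\sqrt n(\hat\theta-\theta)$ has a centered normal limit, with covariance
\begin{equation}
\label{eq:V}
\VR=Q^{-\top}(S+\gamma W)Q^{-1},
\qquad
\VP=S+\gamma\,\Cov(e_\hY-e_Y).
\end{equation}
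\end{proposition}

Write $V(f)=f^\top Vf$. If $g=Q^{-1}f$, then $\E[g_\hY\mid Y]=f_Y$, so
\begin{equation}
\label{eq:scalar}
\VR(f)=\Var(f_Y)+(1+\gamma)\,\E\bigl[\Var(g_\hY\mid Y)\bigr],
\qquad
\VP(f)=\Var(f_\hY)+\gamma\,\Var(f_\hY-f_Y).
\end{equation}
\texttt{PPI++} multiplies the judge's scores by a weight $\lambda$. With the best weight for $f$, its variance is
\[
\VT(f)=\min_{\lambda\in\R}\bigl\{\lambda^2\Var(f_\hY)+\gamma\,\Var(f_Y-\lambda f_\hY)\bigr\}\le\VP(f).
\]

The matrix $\VR$ is also an efficiency bound. Suppose the two samples share $Q$ but may have different class frequencies. This \emph{label-shift} model is locally a smooth reparametrization of two unrestricted multinomials, and RG is its efficient plug-in estimator. Comparing with RG therefore means comparing with the best regular estimator that is protected against label shift.

\section{An ordering of confidence volumes}
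\label{sec:volume}

We first need a multi-class version of ``better than chance.'' Call the judge \emph{aligned} if renaming its outputs cannot increase the product of its recalls:
\begin{equation}
\label{eq:aligned}
\prod_y q_y\;\ge\;\prod_y Q_{y,\sigma(y)}\qquad\text{for every permutation }\sigma .
\end{equation}
For an invertible $2\times2$ matrix this says exactly that $q_0+q_1>1$. For any $K$ it holds if the correct label is the most likely output in each class, even when the recalls are small. Every judge becomes aligned after a suitable renaming, and renaming leaves RG unchanged.

Both matrices in \eqref{eq:V} annihilate the constant vector and are positive definite on $H=\{x\in\R^K:\sum_yx_y=0\}$. Let $\detH$ denote the determinant of the restriction to $H$. The volume of a Wald ellipsoid for $\theta$ is proportional to $(\detH V)^{1/2}$.

\begin{proposition}[PPI has the smaller generalized variance]
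\label{prop:det}
For every $K$, $\theta$, $\gamma$ and every aligned judge,
\begin{equation}
\label{eq:main}
\frac{\detH\VP}{\detH\VR}\;\le\;\frac{(\det Q)^2}{\prod_y q_y}\;\le\;1 .
\end{equation}
The second inequality is strict unless $Q=I$. The first is sharp for every $K$: if $Q$ is upper bidiagonal with $0<q_y<1$ for $y<K-1$, then the middle term is the supremum of the left side over $\theta$ and $\gamma$.
\end{proposition}

The two factors in the middle term have separate sources. PPI pays for the way the judge's bias varies between classes. Class $y$ contributes a rank-one term, which inflates the determinant by at most $1/q_y$. RG pays the factor $(\det Q)^{-2}$ for inversion. An inequality for stochastic matrices (Lemma~\ref{lem:stoch}) shows that the second cost is always the larger.

\paragraph{A stronger binary bound.}
For $K=2$ we have $\det Q=q_0+q_1-1\le q_0q_1$, so
\begin{equation}
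\label{eq:binary}
\frac{\VP(f)}{\VR(f)}\le\frac{(q_0+q_1-1)^2}{q_0q_1}\le q_0+q_1-1 .
\end{equation}
The variance ratio, which \citet{chen2026} bound by one, is thus at most Youden's index. The proof also avoids the symbolic verification used in theirs.

\paragraph{The ordering holds sample by sample.}
The proof of \eqref{eq:main} uses no relation between $S$ and $(\theta,Q)$. It therefore applies to plug-in covariances, with $S$ computed from the test set and the other terms from the empirical calibration distribution. Whenever every label occurs in the test set and $\hat Q$ is invertible and aligned, the reported PPI ellipsoid has no larger volume than the reported RG ellipsoid.

\paragraph{PPI need only win in one direction.}
Proposition~\ref{prop:det} implies that PPI is at least as precise as RG for some score. The next result shows that one such direction is all that can be guaranteed.

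\begin{proposition}[Reversal in all directions but one]
\label{prop:reversal}
Fix $K\ge3$, $a<1$, $\gamma>0$ and $C>1$. There are an aligned judge with all recalls at least $a$, a vector $\theta$, and a $(K-2)$-dimensional subspace of $\R^K$ whose nonzero elements satisfy $\VP(f)>C\,\VR(f)>0$.
\end{proposition}

Let $\xi_1,\dots,\xi_{K-1}$ be the eigenvalues of $\VR^{-1}\VP$ on $H$. These are the variance ratios in the principal directions, and they do not depend on how $\theta$ is parametrized. By Proposition~\ref{prop:det}, their power mean of order $s$ is at most one for every $s\le0$, where $s=0$ is the geometric mean. By Proposition~\ref{prop:reversal}, it is unbounded for every $s>0$ once $K\ge3$. Volume is therefore the strongest criterion in this family for which the binary ordering survives.

\section{Beyond volume: Sharp Recall Thresholds}
\label{sec:thresholds}

Proposition~\ref{prop:reversal} lets the scores depend on the judge. We now fix the quantities to be reported and ask how accurate the judge must be.

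\subsection{Total variance of the class frequencies}

The trace $\tr V$ is the total squared error of the $K$ estimated frequencies under the limiting distribution.

\begin{proposition}[Threshold at one half]
\label{prop:trace}
Fix $\gamma>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $q_y\ge1/2$ for all $y$, then $\tr\VP\le\tr\VR$ for every $\theta$.
\item For every $a<1/2$ and $C>1$, there are $K$, $\theta$ and an aligned judge with all recalls at least $a$ such that $\tr\VP>C\tr\VR$.
\end{enumerate}
\end{proposition}

\subsection{Win rates, pass rates and mean ratings}

For a score $f\in\R^K$ and $a\in(0,1)$, define
\[
\rho(f,a)=\sup\frac{\VP(f)}{\VR(f)},\qquad
\rho_{++}(f,a)=\sup\frac{\VT(f)}{\VR(f)} .
\]
Both suprema run over all $\theta$, all $\gamma$, and all invertible $Q$ with $\min_yq_y\ge a$. Put $\varphi=(\sqrt5-1)/2\approx0.618$.

\begin{proposition}[Exact worst-case variance ratios]
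\label{prop:scalar}
Let $K\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{(Win rate)} If $f$ is the indicator of one label, or of all labels but one, and $a\ge\varphi$, then
\[
\rho(f,a)=\left(\frac{a^2}{2a-1}\right)^2 .
\]
\item \emph{(Pass rate)} If $f$ is the indicator of a set $A$ with $2\le|A|\le K-2$, then
\[
\rho(f,a)=\left(\frac{a(2a-1)}{a^2+a-1}\right)^2\quad\text{for }a>\varphi,
\qquad \rho(f,a)=\infty\quad\text{otherwise.}
\]
\item \emph{(Mean rating)} If $f_y=y$, then
\[
\rho(f,a)=\left(\frac{a^2}{1-K(1-a)}\right)^2\quad\text{for }a>1-\frac1K,
\qquad \rho(f,a)=\infty\quad\text{otherwise.}
\]
\end{enumerate}
Moreover, $\rho_{++}(f,a)=\rho(f,a)$ in (i) and (iii) when $K\ge4$, and in (ii) when $K\ge5$.
\end{proposition}

Each of these ratios exceeds one. A third label is thus enough to break the binary ordering for an ordinary win rate, at any recall short of perfection. For rates the loss is small, of order $(1-a)^2$. For mean ratings it is of order $1-a$ and can be large for good judges (Table~\ref{tab:ratios}).

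\begin{table}[ht]
\centering
\caption{Worst-case ratio of the PPI variance to the RG variance when all recalls are at least $a$.}
\label{tab:ratios}
\begin{tabular}{lccc}
\toprule
Target & $a=0.7$ & $a=0.8$ & $a=0.9$\\
\midrule
Win rate & 1.50 & 1.14 & 1.03\\
Pass rate & 2.17 & 1.19 & 1.03\\
Mean of a 3-point rating & 24.01 & 2.56 & 1.34\\
Mean of a 5-point rating & $\infty$ & $\infty$ & 2.62\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical Illustration}
\label{sec:example}

\paragraph{A reversal at moderate parameter values.}
Code loss, tie and win as $0,1,2$, so that the mean of $f=(0,1,2)^\top$ is twice the win rate with ties counted as half. Consider a judge that favors the first response, with $10\%$ of the data labeled:
\[
\theta=(0.45,\,0.10,\,0.45)^\top,\qquad
Q=\begin{pmatrix}0.6&0.4&0\\0&0.6&0.4\\0&0&1\end{pmatrix},\qquad\gamma=9 .
\]
Then $g=(-2/9,\,1/3,\,2)^\top$, and the formulas of Section~\ref{sec:setup} give
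\[
\VR(f)=1.9\;<\;\VT(f)\approx2.199\;<\;\VP(f)=2.256 .
\]
RG, which comes last in the binary ranking, here beats optimally tuned \texttt{PPI++}. For the whole vector $\theta$, PPI is still far more precise. The determinant ratio is $0.22$, against the bound $0.36$ in \eqref{eq:main}, and the trace ratio is $0.28$.

\paragraph{Binary judges.}
For the six estimated pairs $(q_0,q_1)$ in Table~1 of \citet{chen2026}, the middle term of \eqref{eq:binary} lies between $0.06$ and $0.41$. At those error rates, RG has more than $2.4$ times the variance of PPI for every win rate and labeling budget.

\section{Discussion}

The binary ordering of PPI and RG is the one-dimensional case of an inequality between volumes. With more labels, PPI remains the more precise estimator of the label distribution as a whole. For a single mean the two variances in \eqref{eq:scalar} should be compared directly, because RG may offer both protection against label shift and a shorter interval. When the two samples are known to share a distribution, the efficient estimator \citep{tenenbein1972,chen2026} is asymptotically at least as precise as either.

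Our statements concern limiting covariances and their plug-in estimates. The extremal examples use rare classes or rare errors, so the normal approximation for them requires large calibration sets. We have not determined the exact win-rate constant for $a<\varphi$, or the best threshold in Proposition~\ref{prop:trace} for a fixed $K$.

\appendix

\section{Proofs of Propositions}
\label{app:proofs}

We write $Q_y$ for row $y$ of $Q$, viewed as a column vector. The formulas \eqref{eq:V} are continuous in $\theta$ on the closed simplex. In the examples we may therefore evaluate a ratio at a boundary point where its denominator is positive, and then move $\theta$ slightly into the interior. At $\theta=e_0$, with $g=Q^{-1}f$,
\begin{equation}
\label{eq:vertex}
\VP(f)=(1+\gamma)\Var(f_\hY\mid Y=0),\qquad
\VR(f)=(1+\gamma)\Var(g_\hY\mid Y=0).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:clt}}
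\begin{proof}
For PPI, apply the central limit theorem to the two independent samples. For RG, let $m_y$ be the number of calibration points with $Y_j=y$. With probability tending to one, $\hat Q$ is defined and invertible, and
\[
\hat\theta_{\mathrm{RG}}-\theta
=\hat Q^{-\top}\Bigl[(\hat p-p)-\sum_y\frac{m\theta_y}{m_y}\cdot\frac1m\sum_{j:\,Y_j=y}\bigl(e_{\hY_j}-Q_y\bigr)\Bigr].
\]
Here $\hat Q\to Q$ and $m\theta_y/m_y\to1$ in probability. The vector $e_\hY-Q_Y$ has conditional mean zero given $Y$, and covariance $W$. The central limit theorem and Slutsky's theorem give the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

The first lemma combines Hadamard's inequality with the diagonal scaling that comes from the dual of the assignment problem. That scaling is familiar in numerical linear algebra \citep{olschowka1996}, and we construct it directly.

\begin{lemma}
\label{lem:stoch}
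If $Q$ is row-stochastic, invertible and aligned, then $(\det Q)^2\le\prod_yq_y$, with equality only for $Q=I$.
\end{lemma}

\begin{proof}
Since $\det Q\ne0$, some permutation has a positive product, so \eqref{eq:aligned} gives $q_y>0$ for all $y$. Give the step $y\to z$ the weight $Q_{yz}/q_y$, and give a walk the product of the weights of its steps. By \eqref{eq:aligned} for cyclic permutations, every cycle has weight at most one. Deleting a cycle from a walk therefore never lowers its weight.

Let $v_z$ be the largest weight of a walk ending at $z$, where the empty walk has weight one. Then $1\le v_z<\infty$, and appending a step shows that $v_z\ge v_yQ_{yz}/q_y$. The matrix $T_{yz}=Q_{yz}\sqrt{v_y/v_z}$ is similar to $Q$, and
\[
\sum_zT_{yz}^2=\sum_zQ_{yz}\cdot\frac{v_yQ_{yz}}{v_z}\le q_y\sum_zQ_{yz}=q_y .
\]
Hadamard's inequality gives $(\det Q)^2=(\det T)^2\le\prod_yq_y$. Equality forces the rows of $T$ to be orthogonal. As $T$ is nonnegative with positive diagonal, it must then be diagonal, and so $Q=I$.
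\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
We regard all covariance matrices as operators on $H$. Since $Q$ has no zero column, every $p_z$ is positive, and $S$ is positive definite on $H$.

\textbf{Step 1: The cost of inversion.}
The map $Q^\top$ preserves coordinate sums. It thus maps $H$ to itself and induces the identity on $\R^K/H$, so its restriction to $H$ has determinant $\det Q$. If $B$ is the restriction of $Q^{-\top}$ to $H$, then $\VR=B(S+\gamma W)B^*$ on $H$. Hence
\begin{equation}
\label{eq:inversion}
\detH\VR=\frac{\detH(S+\gamma W)}{(\det Q)^2}.
\end{equation}

\textbf{Step 2: The cost of subtraction.}
Define
\[
L_y=\sum_zQ_{yz}(e_z-e_y)(e_z-e_y)^\top,\qquad d_y=Q_y-e_y,\qquad W_y=L_y-d_yd_y^\top .
\]
Then $W_y=\Cov(e_\hY\mid Y=y)\succeq0$ and $W=\sum_y\theta_yW_y$. With $L=\sum_y\theta_yL_y$ and $d=\sum_y\theta_yd_y$, we also have $\Cov(e_\hY-e_Y)=L-dd^\top\preceq L$. By Cauchy--Schwarz,
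\[
(d_y^\top x)^2=\Bigl(\sum_{z\ne y}Q_{yz}(x_z-x_y)\Bigr)^2\le(1-q_y)\,x^\top L_yx .
\]
So if $A$ is positive definite on $H$ and $A\succeq\gamma\theta_yL_y$, then $\gamma\theta_yd_yd_y^\top\preceq(1-q_y)A$. Consequently
\[
\detH\bigl(A-\gamma\theta_yd_yd_y^\top\bigr)=\bigl(1-\gamma\theta_y\,d_y^\top A^{-1}d_y\bigr)\detH A\ge q_y\detH A .
\]
Start from $A=S+\gamma L$ and replace $L_y$ by $W_y$, one class at a time. Each intermediate matrix is $S$ plus positive semidefinite terms, so the bound applies at every step. It yields
\[
\detH(S+\gamma W)\ge\Bigl(\prod_yq_y\Bigr)\detH(S+\gamma L)\ge\Bigl(\prod_yq_y\Bigr)\detH\VP .
\]
Together with \eqref{eq:inversion} and Lemma~\ref{lem:stoch}, this proves \eqref{eq:main} and the strictness claim.

\textbf{Step 3: Sharpness.}
Let $Q$ be bidiagonal as in the statement. It is aligned because it is triangular. In the basis $e_{y+1}-e_y$, $0\le y<K-1$, the vector $d$ has coordinates $\epsilon_y=\theta_y(1-q_y)$. In these coordinates the second-moment matrices $L$ and $W$ are $\mathrm{diag}(\epsilon_y)$ and $\mathrm{diag}(q_y\epsilon_y)$. Therefore
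\[
\lim_{\gamma\to\infty}\frac{\detH\VP}{\detH\VR}
=(\det Q)^2\,\frac{\detH(L-dd^\top)}{\detH W}
=\frac{(\det Q)^2}{\prod_yq_y}\Bigl(1-\sum_{y<K-1}\epsilon_y\Bigr),
\]
where we used $q_{K-1}=1$. Now let $\theta\to e_{K-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reversal}}
\begin{proof}
We may assume $a>1/2$. Put $k=K-1$ and choose $t$ with $(1-a)t-1>\sqrt C$. For small $\delta\ge0$, set
\[
Q_{0z}=\delta t^{-2z}\ \ (1\le z\le k),\qquad
Q_y=ae_y+(1-a)e_{y+1}\ \ (1\le y<k),\qquad Q_k=e_k,
\]
and let $q_0$ complete row $0$. All recalls are at least $a>1/2$, so $Q$ is invertible and aligned.

Let $G=\{g:g_0=g_1=0\}$, which has dimension $K-2$, and put $\|x\|_t^2=\sum_{z\ge1}t^{-2z}x_z^2$. Take $g\in G$ with $\|g\|_t=1$. Let $f=Qg$, and let $f^\circ$ be its value at $\delta=0$, so that $f^\circ_0=0$. By \eqref{eq:vertex}, at $\theta=e_0$ and as $\delta\downarrow0$,
\[
\frac{\VR(f)}{(1+\gamma)\delta}\to1,\qquad\frac{\VP(f)}{(1+\gamma)\delta}\to\|f^\circ\|_t^2,
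\]
uniformly in $g$. With the convention $g_{k+1}=0$, we have $f_z^\circ=q_zg_z+(1-a)g_{z+1}$ for $z\ge1$. The shifted vector $(g_{z+1})_z$ has norm $t$ because $g_1=0$. Hence $\|f^\circ\|_t\ge(1-a)t-1>\sqrt C$.

Fix a small $\delta>0$ and then an interior $\theta$ near $e_0$. By compactness of the unit sphere of $G$, the subspace $QG$ has the required property.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trace}}

Put $\tau_*=\sqrt2-1$. The next lemma is also used for Proposition~\ref{prop:scalar}.

\begin{lemma}
\label{lem:center}
If $f=Qg$, $q_y\ge1/2$ and $0\le\tau\le\tau_*$, then
\[
\Var(g_\hY\mid Y=y)\ge\sum_{z\ne y}Q_{yz}\bigl(g_z-\tau g_y-(1-\tau)f_y\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $x=g_y-f_y$, so that $\sum_{z\ne y}Q_{yz}(g_z-f_y)=-q_yx$. The left side is $q_yx^2+\sum_{z\ne y}Q_{yz}(g_z-f_y)^2$, and the right side is $\sum_{z\ne y}Q_{yz}(g_z-f_y-\tau x)^2$. Their difference is
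\[
\bigl[q_y-2\tau q_y-\tau^2(1-q_y)\bigr]x^2\ge q_y(1-2\tau-\tau^2)x^2\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:separate}
Suppose all recalls are at least $1/2$, and let $\nu_z=Q^{-\top}e_z$. For $y\ne z$ and $\tau_*\le\tau\le1$,
\[
\|\nu_z-\tau\nu_y-(1-\tau)e_y\|_2^2\ge2 .
\]
\end{lemma}

\begin{proof}
Consider the vectors $u\in[-1,1]^K$ with $u_z=1$ and $u_y=-1$. The map that replaces $u_w$ by $-q_w^{-1}\sum_{x\ne w}Q_{wx}u_x$, for all $w\notin\{y,z\}$, sends this compact convex set to itself, because $1-q_w\le q_w$. By Brouwer's theorem it has a fixed point $u$. Then $b=Qu$ vanishes outside $\{y,z\}$. Since $q_y,q_z\ge1/2$, we also have $b_z\in[0,1]$ and $b_y\in[-1,0]$.

Let $v=\nu_z-\tau\nu_y$. Then
\[
v_zb_z+v_yb_y=v^\top Qu=u_z-\tau u_y=1+\tau .
\]
If $v_y>0$, this forces $v_z\ge1+\tau\ge\sqrt2$, and coordinate $z$ alone proves the claim. If $v_y\le0$, then
\[
|v_z|+|v_y-(1-\tau)|=|v_z|+|v_y|+1-\tau\ge2,
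\]
so the squares of these two coordinates sum to at least $2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
\textbf{Step 1: The test-set term.}
We have $S=\sum_{y<z}p_yp_z(e_z-e_y)(e_z-e_y)^\top$. Lemma~\ref{lem:separate} with $\tau=1$ gives
\[
\tr(Q^{-\top}SQ^{-1})=\sum_{y<z}p_yp_z\|\nu_z-\nu_y\|_2^2\ge\tr S .
\]

\textbf{Step 2: The calibration term.}
The value $\tau=\tau_*$ is allowed in both lemmas. Apply Lemma~\ref{lem:center} to each column $g$ of $Q^{-1}$, sum over the columns, and then use Lemma~\ref{lem:separate}:
\begin{align*}
\tr(Q^{-\top}WQ^{-1})
&\ge\sum_y\theta_y\sum_{z\ne y}Q_{yz}\|\nu_z-\tau_*\nu_y-(1-\tau_*)e_y\|_2^2\\
&\ge2\Pr(\hY\ne Y)\;\ge\;\tr\Cov(e_\hY-e_Y).
\end{align*}
Steps 1 and 2 prove (i).

\textbf{Step 3: Recall below one half.}
Choose $b$ with $\max(a,1/3)<b<1/2$. Take the labels $0,1$ and two further blocks $B_0,B_1$ of $J$ labels each. Let $u_i$ be the uniform probability vector on $B_i$, and set
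\[
Q_0=\tfrac23e_0+\tfrac13e_1,\qquad Q_1=\tfrac23e_1+\tfrac13u_0,\qquad
Q_w=be_w+bu_{1-i}+(1-2b)e_i\quad(w\in B_i).
\]
Each diagonal entry is at least $b$ and is a largest entry of its row, so the judge is aligned. Averaging the rows in each block gives
\begin{equation}
\label{eq:blocks}
Q^\top(u_0-u_1)=(1-2b)(e_0-e_1).
\end{equation}
The span of the rows thus contains $e_0-e_1$. It then contains $e_0$ and $e_1$ (by $Q_0$), $u_0$ (by $Q_1$), $u_1$ (by the average row of $B_0$), and finally every $e_w$. So $Q$ is invertible.

At $\theta=e_0$, the matrices $S$, $W$ and $\Cov(e_\hY-e_Y)$ all equal $\frac29(e_0-e_1)(e_0-e_1)^\top$. By \eqref{eq:blocks},
\[
\frac{\tr\VP}{\tr\VR}=\frac{2}{\|Q^{-\top}(e_0-e_1)\|_2^2}=J(1-2b)^2 .
\]
Taking $J$ large proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}
\begin{proof}
Both suprema are nonincreasing in $a$, and the formulas in (ii) and (iii) diverge at their thresholds. It therefore suffices to prove the finite formulas. In particular $a>1/2$, so $r=(1-a)/a<1$.

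In each case $f$ is integer valued with minimum $0$ and maximum $M$, where $M=1$ in (i) and (ii) and $M=K-1$ in (iii). The claimed value is $c^{-2}$, where $c\in(0,1)$ is given by
\[
\text{(i)}\ \ c=1-r^2,\qquad
\text{(ii)}\ \ c=1-\frac{r^2}{1-r},\qquad
\text{(iii)}\ \ c=(1+r)(1-rM).
\]
Let $g=Q^{-1}f$. The reflection $f\mapsto M-f$ sends $g$ to $M-g$ and preserves all variances.

\textbf{Step 1: The range of $g$.}
Write $\min_z g_z=-\ell$ and $\max_z g_z=M+h$. Each $f_z$ is an average of entries of $g$, so $\ell,h\ge0$. The identity $q_z(g_z-f_z)=\sum_{w\ne z}Q_{zw}(f_z-g_w)$ gives
\begin{equation}
\label{eq:range}
-r(M+h-f_z)\;\le\;g_z-f_z\;\le\;r(f_z+\ell).
\end{equation}
Evaluating this at a maximizer and a minimizer of $g$, we obtain
\begin{equation}
\label{eq:hl}
h\le r(M+\ell),\qquad \ell\le r(M+h),\qquad\text{and hence}\qquad h,\ell\le\frac{rM}{1-r}.
\end{equation}

\textbf{Step 2: Inversion preserves a fraction $c$ of each gap.}
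We claim that for every $y$ there is $\tau_y\in[0,\tau_*]$ with
\begin{equation}
\label{eq:gap}
\bigl|g_z-\tau_yg_y-(1-\tau_y)f_y\bigr|\ge c\,|f_z-f_y|\qquad\text{for all }z\ne y .
\end{equation}

\emph{Case (i).} By reflection and renumbering, take $f=e_0$. For $z\ne0$, \eqref{eq:range} and \eqref{eq:hl} give $g_z\le r\ell\le r^2(1+h)<1+h$. Thus $g_0=1+h\ge1$, and $g_z\le r^2g_0$ for $z\ne0$. For $y\ne0$ take $\tau_y=0$; only $z=0$ needs checking, and $g_0\ge c$. For $y=0$ take $\tau_0=r^2$, which is allowed because $a\ge\varphi$ implies $r^2\le\varphi^2<\tau_*$. Then $g_z-r^2g_0-(1-r^2)\le-c$.

\emph{Case (ii).} By \eqref{eq:range} and \eqref{eq:hl}, $g_z\ge1-rh\ge c$ on $A$, and $g_z\le r\ell\le1-c$ off $A$. Take $\tau_y=0$ for all $y$.

\emph{Case (iii).} Here $M\ge2$ and $rM<1$, so $r<1/2$. Note that $1-c=r(M-1+rM)$. For $z\ge1$, \eqref{eq:range} and the first bound in \eqref{eq:hl} give
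\[
g_z\ge(1+r)(z-rM)-r^2\ell\ge cz-r^2\ell>-\ell .
\]
Hence $g_0=-\ell$ and $g_z-r^2g_0\ge cz$. This is \eqref{eq:gap} for $y=0$ with $\tau_0=r^2<1/4$, and reflection handles $y=M$.

For $0<y<M$ take $\tau_y=0$. Since $r^2M<r<1-r$, we have $h\le rM+r^2M/(1-r)\le rM+1$. If $z>y$, then $z\ge2$, and \eqref{eq:range} gives
\[
g_z-y\ge(z-y)-r(M-2+h)\ge(z-y)-(1-c)\ge c\,(z-y).
\]
Reflection handles $z<y$. This proves the claim.

\textbf{Step 3: The upper bound.}
Let $\Delta=f_\hY-f_Y$. Lemma~\ref{lem:center}, \eqref{eq:gap} and \eqref{eq:scalar} give
\begin{equation}
\label{eq:rglower}
\VR(f)\ge\Var(f_Y)+(1+\gamma)\,c^2\,\E[\Delta^2].
\end{equation}
The conditional bias $b_y=\E[\Delta\mid Y=y]$ lies in $[-(1-a)f_y,\,(1-a)(M-f_y)]$. Put $\beta=(1-a)(M-1)$. If $f_z>f_y$, then $f_z-f_y\ge1$, and so
\[
b_z-b_y\le(1-a)(M-f_z+f_y)\le\beta\,(f_z-f_y).
\]
With $Y'$ an independent copy of $Y$, it follows that
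\[
\Cov(f_Y,\Delta)=\tfrac12\,\E\bigl[(f_Y-f_{Y'})(b_Y-b_{Y'})\bigr]\le\beta\,\Var(f_Y).
\]
Expanding $\Var(f_\hY)=\Var(f_Y+\Delta)$ in \eqref{eq:scalar} now gives
\begin{equation}
\label{eq:ppiupper}
\VP(f)\le(1+2\beta)\Var(f_Y)+(1+\gamma)\,\E[\Delta^2].
\end{equation}
In all three cases $\beta\le r(M-1)\le1-c$, so $1+2\beta\le1+2(1-c)\le c^{-2}$. Comparing \eqref{eq:rglower} with \eqref{eq:ppiupper} yields $\rho_{++}\le\rho\le c^{-2}$.

\textbf{Step 4: The lower bound for PPI.}
Let class $0$ be judged as $1$ with probability $\delta\le1-a$, and correctly otherwise. In the table below, $y\to z$ means $Q_y=ae_y+(1-a)e_z$. All remaining classes are judged without error, and the labels have been renumbered where necessary.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & Score & Errors & $g$ at $\delta=0$\\
\midrule
(i) & $f=e_0$ & $1\to2,\ 2\to0$ & $g_0=1,\ g_2=-r,\ g_1=r^2$\\
(ii) & $f_0=f_3=0,\ f_1=f_2=1$ & $1\to2,\ 2\to3,\ 3\to2$ & $g_0=0,\ g_2=\frac1{1-r},\ g_1=c$\\
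(iii) & $f_y=y$ & $1\to M,\ M\to0$ & $g_0=0,\ g_M=(1+r)M,\ g_1=c$\\
\bottomrule
\end{tabular}
\end{center}
The last column follows from $g_y=(1+r)f_y-rg_z$ whenever $y\to z$. Each $Q$ is strictly diagonally dominant, so it is invertible and $g$ is continuous in $\delta$. In every case $|f_1-f_0|=1$, and $|g_1-g_0|\to c$ as $\delta\downarrow0$. By \eqref{eq:vertex}, at $\theta=e_0$,
\[
\frac{\VP(f)}{\VR(f)}=\frac1{(g_1-g_0)^2}\longrightarrow c^{-2}.
\]
Hence $\rho=c^{-2}$.

\textbf{Step 5: The lower bound for \texttt{PPI++}.}
Under the stated conditions on $K$, there is a label $w$ with $f_w\ne f_0$ that takes part in none of the errors of Step 4. Take $w=3$ in (i) and $w=2$ in (iii). In (ii), reflect if necessary so that $|A|\ge3$, and take a third element of $A$.

Let $\theta=(e_0+e_w)/2$. As $\delta\downarrow0$, we have $\Var(\Delta)=\delta/2+O(\delta^2)$, $\Cov(\Delta,f_\hY)=O(\delta)$ and $\Var(f_\hY)\to(f_w-f_0)^2/4>0$. In particular, $\VT(f)$ is continuous in $\theta$ at this point. Since $f_Y-\lambda f_\hY=(1-\lambda)f_\hY-\Delta$,
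\[
\frac{\VT(f)}{\gamma}\ge\min_\lambda\Var(f_Y-\lambda f_\hY)
=\Var(\Delta)-\frac{\Cov(\Delta,f_\hY)^2}{\Var(f_\hY)}=\frac\delta2+O(\delta^2).
\]
By \eqref{eq:scalar}, $\VR(f)/\gamma\to\frac12\delta(1-\delta)(g_1-g_0)^2$ as $\gamma\to\infty$. Letting $\gamma\to\infty$ and then $\delta\downarrow0$ gives $\rho_{++}\ge c^{-2}$.
\end{proof}

\end{document}
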